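# The Number of Payoff Entries Needed for Sampled Security Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

With the sampled security policy (SSP) algorithm of Bopardikar et al. (2013), a player who has $m$ pure policies protects herself, with confidence $1-\delta$, against an opponent who explores $n_2$ random columns of a zero-sum game. She evaluates about $m^2n_2/\delta$ payoffs, and it was left open whether an incremental method can evaluate fewer. We study this question for payoffs in $[-1,1]$, $m\ge200$, $\delta\le1/64$ and a tolerance $\epsilon\le1/10$. We prove that every adaptive randomized procedure that announces a secure level, and is likely to keep it at most $\epsilon$ above the value of the game, needs in the worst case
$$\Omega\Big(\frac{n_2}{\delta}\,s^2\ln\frac{em}{s}\Big)\ \text{entries},\qquad s=\min\{m,\epsilon^{-2}\}.$$
Hence the SSP algorithm is optimal up to a constant factor when $\epsilon\le m^{-1/2}$. For larger tolerances, we give an incremental algorithm that attains the bound whenever $n_2\ge\delta\epsilon^2m$. If $m$ exceeds a fixed power of $\epsilon^{-1}\ln(n_2/\delta)$, the lower bound holds even when only the security level is requested.

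*Keywords:* Zero-sum games, Randomized algorithms, Query complexity, Scenario approach

## 1. Introduction

This paper is concerned with the cost of security against an opponent who explores a large zero-sum game at random. In such games the payoff matrix is not stored. Each entry is obtained by simulating one policy against another, so a natural measure of effort is the number of entries that a player evaluates.

Bopardikar et al. (2013) showed that this number need not depend on the number of columns. If the maximizer $\mathsf P_2$ builds her policy from $n_2$ random columns, the minimizer $\mathsf P_1$ can solve a subgame with $m$ rows and about $mn_2/\delta$ random columns. The outcome then exceeds the value of that subgame with probability at most $\delta$. Their concluding section proposes incremental techniques as a way to reduce the number of entries.

Savings seem likely, because at most $m+1$ of the sampled columns determine the solution and the others might be dismissed after a brief inspection. This leads to our question: *how much of the sampled subgame can be left unread?*

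For payoffs in $[-1,1]$, the answer changes at the tolerance $\epsilon=m^{-1/2}$. Below it, no method saves more than a constant factor in the worst case. Above it, the optimal number of entries has order $n_2\ln(em\epsilon^2)/(\delta\epsilon^4)$, provided that $n_2\ge\delta\epsilon^2m$.

### Related Work

The SSP guarantee rests on the scenario approach, whose bounds on the number of sampled constraints are tight for the scenario program [cf. Campi and Garatti (2008)]. Margin bounds reduce this number when a tolerance is allowed [cf. Lauer (2023); Larsen and Schalburg (2025)], and Grønlund et al. (2019) give corresponding lower bounds. Epstein and Silwal (2020) test linear programs from sampled constraints. These works count whole constraints, which are our columns, and do not determine how much of each must be read.

Entries have been counted for solutions that must withstand *every* column. Grigoriadis and Khachiyan (1995) solve an $m\times N$ game to accuracy $\epsilon$ from $\tilde O((m+N)/\epsilon^2)$ entries. Clarkson et al. (2012) prove nearly matching bounds of this form for Euclidean linear classification. Fearnley and Savani (2016) show that $m\times m$ games need $\Omega(m^2)$ entries at accuracy $1/(6m)$.

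Such lower bounds apply directly to sampled security only when $N=O(n_2/\delta)$, since in a larger game $\mathsf P_1$ may ignore any single column. They therefore suggest a cost of $n_2/(\delta\epsilon^2)$, or of $mn_2/\delta$ at high accuracy. Our bound is larger by a factor of $s\ln(em/s)$.

The closest upper bound is also due to Clarkson et al. (2012). They learn a Euclidean classifier in dimension $d$, with margin $\epsilon$ and error $p$, in time $\tilde O(1/(p\epsilon^4)+d/\epsilon^2)$. The exponent four in the upper bound is thus already present in their work. We show that it is necessary for sampled security, and we determine the logarithmic factor.

Our proofs use several established ideas.

- Hiding independent signs in rare examples goes back to Ehrenfeucht et al. (1989).
- Lemma 3.2 is a standard embedding in the spirit of Kashin (1977), and Lemma 3.3 adapts the change of measure of Auer et al. (2002).
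- The algorithm combines mistake bounds with online-to-batch conversion [cf. Littlestone (1989)] and a level search [cf. Lemaréchal et al. (1995)].
- Its screening test uses decreasing thresholds, as does the biased-coin search of Grossman and Moshkovitz (2020).
- Its potential is a weighted Wills functional [cf. Hadwiger (1975)], for which we prove an inequality of the type due to Grünbaum (1960).

### Contributions

All results assume payoffs in $[-1,1]$, $m\ge200$, $\delta\le1/64$ and $\epsilon\le1/10$.

First, we construct win-lose-tie games on which any secure and non-conservative procedure reads $\Omega(s^2\ln(em/s)\,n_2/\delta)$ entries. The opponent in these games never observes the policy of $\mathsf P_1$.

Second, we match this bound up to a universal constant when $n_2\ge\delta\epsilon^2m$. This condition holds, for example, whenever $n_2\ge m$ or $\epsilon\le m^{-1/2}$.

Third, we give two complementary lower bounds. One shows that, with sufficiently many rows, the same bound applies to the security level alone. The other shows that, for $\delta$ below a universal constant, our upper bound is within a factor $O(\ln^3m)$ of optimal for every $n_2$.

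### Organization

Section 2 defines the entry complexity. Section 3 proves the main lower bound and Section 4 presents the algorithm. Section 5 states the complementary bounds, which are proved in the Appendix.

## 2. Problem Formulation

A game consists of a matrix $A\in[-1,1]^{m\times N}$ and a distribution $\mu$ on its columns. The rows are the pure policies that $\mathsf P_1$ has retained. In the notation of Bopardikar et al. (2013), $m=m_1$ and our $A$ is their $\Gamma_1'A$. We write $\mathcal S_m$ for the probability simplex, $[m]=\{1,\dots,m\}$, and
$$V(A)=\min_{y\in\mathcal S_m}\max_{z\in\mathcal S_N}y'Az .$$

An *opponent* draws $n_2$ independent columns from $\mu$ and selects a mixed policy $z^*$ supported on them. Her selection rule is arbitrary and may depend on $A$, but not on the random choices of $\mathsf P_1$.

A *procedure* for $\mathsf P_1$ knows $m,N,\mu,n_2,\delta,\epsilon$. It reads entries of $A$ one at a time, adaptively and possibly at random, and returns a policy $y^*\in\mathcal S_m$ and a level $v$. Each entry is counted once.

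**Definition 1 (Admissibility)** *A procedure is admissible if, for every game and every opponent,*
$$\mathrm P\big(y^{*\prime}Az^*\le v+\epsilon\big)\ge1-\delta,\tag{1}$$
$$\mathrm P\big(v\le V(A)+\epsilon\big)\ge3/4.\tag{2}$$

Condition (1) is $\epsilon$-security with confidence $1-\delta$, as defined by Bopardikar et al. (2013). Condition (2) excludes uninformative answers such as $v=1$.

The *entry complexity* $Q=Q(m,n_2,\delta,\epsilon)$ is the infimum, over admissible procedures, of the worst-case expected number of entries read. The worst case is over $N$, $A$ and $\mu$. Other computation is free.

The SSP algorithm returns a security policy and the value of a subgame with $\lceil(m+1)/\delta-1\rceil n_2$ columns drawn from $\mu$. By Theorem 3.1 of Bopardikar et al. (2013), it satisfies (1) with $\epsilon=0$. Its level never exceeds $V(A)$, so
$$Q\le m(m+1)\,n_2/\delta.\tag{3}$$

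**Assumption 2.1 (Parameters)** *Throughout, $m\ge200$, $n_2\ge1$, $0<\delta\le1/64$ and $0\le\epsilon\le1/10$.* □

We set
$$s=\min\{m,\epsilon^{-2}\},\qquad k=s\ln(em/s),$$
with $s=k=m$ when $\epsilon=0$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. For standard concentration and information inequalities we refer to Boucheron et al. (2013).

## 3. A Lower Bound on the Number of Entries

**Theorem 3.1 (Lower bound)** *Under Assumption 2.1,*
$$Q\ \ge\ c\,sk\,\frac{n_2}{\delta}.$$
*The bound holds already for games with entries in $\{-1,0,1\}$ and uniform $\mu$.* □

The three factors have separate causes. Player $\mathsf P_1$ must learn about $k$ independent signs. Each sign is carried by one of about $n_2/\delta$ candidate strings, and telling whether a candidate is the right one takes about $s$ entries.

The main difficulty is to disguise the candidates without changing the value of the game. With independent noise, some of the many irrelevant columns would become dangerous by chance. We instead use noise that averages out exactly under one good policy, however many columns there are.

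### 3.1. Two auxiliary results

Fix integers $d,R\ge1$ and put $b=100d^2$.

**Lemma 3.2 (Sign matrix)** *There is a matrix $H\in\{\pm1\}^{d^2\times b}$ such that, for every $\sigma\in\{\pm1\}^{d^2}$, some $x\in[-1,1]^b$ satisfies $Hx/b=\sigma/(2d)$.* □

*Proof:* Let the columns $H_i$ be independent uniform sign vectors. Khintchine's inequality gives $\mathbb E|\lambda'H_i|\ge1/\sqrt2$ for every Euclidean unit vector $\lambda$. With independent signs $\xi_i$, symmetrization and contraction give
$$\mathbb E\sup_{\|\lambda\|_2=1}\sum_{i=1}^b\big(\mathbb E|\lambda'H_i|-|\lambda'H_i|\big)\le2\,\mathbb E\Big\|\sum_{i=1}^b\xi_iH_i\Big\|_2\le2d\sqrt b=\frac b5 .$$
Hence some $H$ satisfies $\|H'\lambda\|_1\ge b/2$ for all unit $\lambda$. The map $\lambda\mapsto\|H'\lambda\|_1$ is the support function of $H[-1,1]^b$. This set therefore contains the Euclidean ball of radius $b/2$, which contains $b\sigma/(2d)$. ■

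The *hidden sign problem* has $2R$ strings $g_{\tau,r}\in\{\pm1\}^b$, indexed by $(\tau,r)\in\{\pm1\}\times[R]$. A uniformly random index is *special*, and its first coordinate is denoted by $\sigma$. Given this index, the strings are independent. The special string is uniform among strings with average $0$. Each other string is uniform among strings with average $-1/d$.

**Lemma 3.3 (Hidden sign)** *A randomized algorithm that guesses $\sigma$ with error probability at most $3/8$ reads at least $Rd^2/2000$ bits in expectation.* □

*Proof:* Let $q$ be the expected number of bits read. Stop the algorithm, with an arbitrary guess, before it exceeds $32q$ bits. By Markov's inequality, it still succeeds with probability at least $19/32$.

Let $\mathrm P_\alpha$ be the law when index $\alpha$ is special, and let $\mathrm P_0$ be the law when all strings have average $-1/d$. Let $N_\alpha$ count the bits read from string $\alpha$, so that $\sum_\alpha\mathbb E_0N_\alpha\le32q$.

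Fix $\alpha=(\tau,r)$ and halt the run if it attempts to read more than $b/4$ bits of string $\alpha$. Suppose that $t<b/4$ bits of this string have been read. Under $\mathrm P_\alpha$, the next one equals $+1$ with conditional probability in $[1/3,2/3]$. Under $\mathrm P_0$, that probability is smaller by $50d/(b-t)\le2/(3d)$.

The Kullback–Leibler divergence between Bernoulli laws with parameters $p_0$ and $p_1$ is at most $(p_0-p_1)^2/(p_1(1-p_1))$. So each read of string $\alpha$ contributes at most $2/d^2$, and reads of other strings contribute nothing. By the chain rule and Pinsker's inequality, the halted runs under $\mathrm P_0$ and $\mathrm P_\alpha$ are within total variation distance $\sqrt{\mathbb E_0N_\alpha}/d$. Adding the probability of halting under $\mathrm P_0$,
$$\mathrm P_\alpha(\text{guess }\tau)\le\mathrm P_0(\text{guess }\tau)+\frac{\mathbb E_0N_\alpha}{25d^2}+\frac{\sqrt{\mathbb E_0N_\alpha}}{d}.$$

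Average over $\alpha$ and put $x=16q/(Rd^2)$. By concavity, $19/32\le1/2+x/25+\sqrt x$. This forces $x\ge1/125$. ■

### 3.2. The hard games

*Proof of Theorem 3.1:* Choose
$$d=\Big\lfloor\min\Big\{\sqrt{\frac m{200}},\frac1{10\epsilon}\Big\}\Big\rfloor,\qquad L=\Big\lfloor\log_2\frac mb\Big\rfloor,\qquad R=\Big\lfloor\frac{n_2}{64\delta}\Big\rfloor .$$
These are positive integers. Since $b\le\min\{m/2,s\}$, they satisfy
$$d^2\ge\frac s{800},\qquad L\ge\frac13\ln\frac{em}s,\qquad R\ge\frac{n_2}{128\delta}.\tag{4}$$

*The game.* Take $H$ from Lemma 3.2. For each *group* $(j,l)\in[d^2]\times[L]$, draw an independent instance of the hidden sign problem, with strings $g^{jl}_{\tau,r}$ and hidden sign $\sigma_{jl}$.

The rows are the pairs $(i,u)\in[b]\times\{\pm1\}^L$. If $b2^L<m$, we add copies of one row and attribute their weight to that row. The columns are the tuples $(j,l,\tau,r,\pi)$, where $\pi$ ranges over all permutations of $[b]$. The distribution $\mu$ is uniform, and
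$$A_{(i,u),(j,l,\tau,r,\pi)}=\tfrac12\Big(\tau H_{ji}u_l+g^{jl}_{\tau,r}\big(\pi(i)\big)\Big).\tag{5}$$
Each entry lies in $\{-1,0,1\}$ and is determined by one bit of one group. A column is *special* if its string is special.

*The value is negative.* For each $l$, Lemma 3.2 provides $x^l\in[-1,1]^b$ with $(Hx^l)_j/b=-\sigma_{jl}/(2d)$ for all $j$. Consider the policy that draws $i$ uniformly and then draws independent signs $u_l$ with means $x^l_i$. Its payoff against the column in (5) is
$$\frac12\Big(-\frac{\tau\sigma_{jl}}{2d}+\text{average of }g^{jl}_{\tau,r}\Big).$$
This equals $-1/(4d)$ for a special column and is at most $-1/(4d)$ for any other column. Thus $V(A)\le-1/(4d)$. Since $2\epsilon\le1/(5d)$, the event in (2) implies $v+\epsilon<0$.

*A secure policy reveals many signs.* Given the output $y^*$ of an admissible procedure, define
$$t_{jl}=\sum_{i,u}y^*_{i,u}H_{ji}u_l,\qquad w_i=\sum_uy^*_{i,u}.$$
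Guess that $\sigma_{jl}=-1$ if $t_{jl}\ge0$, and that $\sigma_{jl}=+1$ otherwise. Let $W$ be the fraction of groups that are guessed wrongly.

In a wrongly guessed group, $\sigma_{jl}t_{jl}\ge0$. If $g$ is its special string, the payoff of $y^*$ against its special column with permutation $\pi$ is
$$\tfrac12\Big(\sigma_{jl}t_{jl}+\sum_iw_i\,g(\pi(i))\Big).$$
The string $g$ is balanced, so $-g$ is a rearrangement of $g$. For uniform $\pi$, the sum is therefore symmetric about zero, whatever the weights $w_i$. Hence at least half of the special columns of this group have nonnegative payoff.

Let the opponent play the first special column in her sample, or her first column if there is none. Special columns have mass $1/(2R)$, so she finds one with probability at least
$$1-e^{-n_2/(2R)}\ge1-e^{-32\delta}\ge24\delta .$$
For fixed $A$, the column she finds is uniform among the special columns and independent of $(y^*,v)$. Condition (1) gives
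$$\delta\ \ge\ 12\,\delta\ \mathbb E\big[W\,\mathbf 1\{v+\epsilon<0\}\big].$$
Together with (2), this yields $\mathbb EW\le1/12+1/4=1/3$. The bound holds for each $A$, and so also on average over $A$.

*Counting entries.* It follows that at least one ninth of the $Ld^2$ groups are guessed wrongly with probability at most $3/8$. Fix such a group. By generating the other groups internally, we turn the procedure into an algorithm for the hidden sign problem that reads at most one bit per entry of this group. By Lemma 3.3, the procedure reads at least $Rd^2/2000$ entries of the group in expectation.

Summing over these groups gives $Q\ge Ld^4R/18000$, and (4) completes the proof. ■

## 4. An Incremental Algorithm

**Theorem 4.1 (Upper bound)** *Under Assumption 2.1, there is an admissible procedure that always returns $v\le V(A)$ and reads at most*
$$C\,k\Big(m+s\,\frac{n_2}\delta\Big)$$
*entries in expectation.* □

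If $n_2\ge\delta\epsilon^2m$, then $m\le sn_2/\delta$. Theorems 3.1 and 4.1 then match.

**Corollary 4.2 (Entry complexity)** *Under Assumption 2.1, and up to universal constant factors,*
$$Q\asymp\begin{cases}\dfrac{n_2}{\delta}\,m^2,&\text{if }\epsilon\le m^{-1/2},\\[3mm]\dfrac{n_2}{\delta}\,\dfrac{\ln(em\epsilon^2)}{\epsilon^4},&\text{if }\epsilon>m^{-1/2}\text{ and }n_2\ge\delta\epsilon^2m.\end{cases}$$ □

The algorithm needs a rule for selecting policies that is rarely refuted, and a test that cheaply dismisses harmless columns.

### 4.1. Selecting a policy

Multiplicative weights would bound the number of refutations at accuracy $\gamma$ by $O(\gamma^{-2}\ln m)$. Near $\gamma=m^{-1/2}$, this is too large to match Theorem 3.1, so we use the following rule.

**Lemma 4.3 (Centers)** *Let $\gamma\in(0,1]$. Every nonempty compact convex set $K\subseteq\mathcal S_m$ can be assigned a point $\operatorname{cen}_\gamma(K)\in K$ so that the following holds. Suppose that $K_0=\mathcal S_m,K_1,\dots,K_T$ are nonempty compact convex sets with*
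$$K_t\subseteq\{y\in K_{t-1}:\ a_t'y\le a_t'\operatorname{cen}_\gamma(K_{t-1})-\gamma\},\qquad a_t\in[-1,1]^m .$$
*Then $T\le T_\gamma:=288\,\gamma^{-2}\ln(e+m\gamma^2)$.* □

*Proof:* Let $\lambda=24/\gamma^2$ and $\rho(w)=-w\ln(1+1/w)$, with $\rho(0)=0$. Then $\rho\le0$ and
$$\rho''(w)=\frac1{w(1+w)^2}\ge\frac1w-2 .$$
For $x\in\mathbb R^m$ and $y\in\mathcal S_m$, define
$$\varphi(x,y)=\|x-\lambda y\|_2^2+\sum_i\rho(\lambda y_i),\qquad F_K(x)=\min_{y\in K}\varphi(x,y),$$
$$Z(K)=\pi^{-m/2}\int_{\mathbb R^m}e^{-F_K(x)}dx ,$$
with $F_\emptyset=+\infty$.

The function $\varphi$ is jointly convex, and $\varphi(x,y)-\lambda\sum_iy_i\ln y_i$ is convex in $y$. Negative entropy is $1$-strongly convex on $\mathcal S_m$ in the $\ell_1$ norm. Hence the minimizer $y_K(x)$ is unique, and
$$\varphi(x,y)\ge F_K(x)+\tfrac\lambda2\|y-y_K(x)\|_1^2\qquad\text{for all }y\in K.\tag{6}$$
Let $X$ have density proportional to $e^{-F_K}$, and set $\operatorname{cen}_\gamma(K)=\mathbb E\,y_K(X)$.

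*Range of $Z$.* The functional $Z$ is monotone under inclusion. Since $\rho\le0$, every nonempty $K$ has $Z(K)\ge1$.

Put $\Lambda=\ln(e+m/\lambda)$ and $\theta=2\sqrt\Lambda$. For $y\in\mathcal S_m$, convexity gives $\sum_i\rho(\lambda y_i)\ge m\rho(\lambda/m)\ge-\lambda\Lambda$. Moreover,
$$\|x-\lambda y\|_2^2\ge-\theta\lambda+\sum_ih(x_i),\qquad h(t):=\min_{w\ge0}\big[(t-w)^2+\theta w\big].$$
Here $h(t)=t^2$ for $t\le\theta/2$, and $h(t)=\theta t-\theta^2/4$ otherwise. Thus $\pi^{-1/2}\int e^{-h}\le1+e^{-\Lambda}$, and
$$\ln Z(\mathcal S_m)\le\lambda\Lambda+\theta\lambda+me^{-\Lambda}\le4\lambda\Lambda .\tag{7}$$

*Effect of a cut.* Fix $a\in[-1,1]^m$. Put $Y=a'y_K(X)$ and
$$U(\tau)=Z\big(K\cap\{a'y\ge\tau\}\big)/Z(K).$$
The function $(x,\tau)\mapsto F_{K\cap\{a'y\ge\tau\}}(x)$ is convex, as it is a partial minimum of a convex function over a convex set. Marginals of log-concave functions are log-concave [cf. Prékopa (1973)], so $U$ is log-concave.

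When $a'y_K(x)\ge\tau$, the added constraint does not change $F_K(x)$. Hence $U(\tau)\ge\mathrm P(Y\ge\tau)$, and so $U(Y)$ stochastically dominates a uniform variable on $[0,1]$. By Jensen's inequality,
$$\ln U(\mathbb EY)\ge\mathbb E\ln U(Y)\ge-1.$$

Let $K^+=K\cap\{a'y\ge\mathbb EY\}$ and $K^-=K\cap\{a'y\le\mathbb EY-\gamma\}$. For each $x$, the point $y_K(x)$ is at $\ell_1$ distance at least $\gamma/2$ from one of these sets. By (6),
$$e^{-F_{K^+}(x)}+e^{-F_{K^-}(x)}\le(1+e^{-3})\,e^{-F_K(x)} .$$
Integrating and using $Z(K^+)\ge Z(K)/e$, we obtain
$$Z(K^-)\le(1+e^{-3}-e^{-1})\,Z(K)\le e^{-1/3}Z(K).$$
Therefore $1\le Z(K_T)\le e^{-T/3}Z(\mathcal S_m)$, and (7) gives $T\le12\lambda\Lambda\le T_\gamma$. ■

### 4.2. Screening a column

**Lemma 4.4 (Screening)** *Given $y\in\mathcal S_m$, $\ell\in\mathbb R$ and $\gamma\in(0,1]$, there is a randomized test with the following properties for every column $a\in[-1,1]^m$.*

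1. *It accepts only if it has read all of $a$ and $a'y>\ell+\gamma$.*
2. *If $a'y>\ell+2\gamma$, it accepts with probability at least $1/2$.*
3. *The number $M$ of entries read satisfies $\mathbb E[M\,\mathbf 1\{\text{reject}\}]\le C/\gamma^2$.* □

*Proof:* At stage $j=1,2,\dots$, let $b_j=\lceil32\cdot8^j/\gamma^2\rceil$. If $b_j<m$, let $X_j$ be the average of $a$ over $b_j$ independent rows drawn from $y$. Otherwise read all of $a$, set $X_j=a'y$, and make this the last stage. Reject as soon as $X_j\le\ell+\gamma+2^{-j}\gamma$. Accept if the last stage is passed. Property 1 is immediate.

Let $E_j$ be the event $|X_j-a'y|>2^{-j-2}\gamma$. Hoeffding's inequality gives $\mathrm P(E_j)\le2e^{-2^j}$. These bounds sum to less than $1/2$, which proves property 2.

If the test passes stage $j$ and rejects at stage $j+1$, then $X_j-X_{j+1}>2^{-j-1}\gamma$. Whatever the value of $a'y$, this requires $E_j$ or $E_{j+1}$. Hence
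$$\mathbb E[M\,\mathbf 1\{\text{reject}\}]\le b_1+\sum_{j\ge1}4e^{-2^j}(b_1+\dots+b_{j+1})\le C/\gamma^2 .\qquad■$$

### 4.3. The procedure

**Algorithm 1 [Incremental sampled security policy]**

Start with $v=-1$, $\Delta=2$ and any $y^*\in\mathcal S_m$. While $\Delta>\epsilon$, perform the following *phase*.

1. Set $\gamma=\Delta/4$, $\ell=v+\gamma$, $\eta=\delta\epsilon/(4\Delta)$, $n=\lceil2(T_\gamma+1)n_2/\eta\rceil$ and $K=\mathcal S_m$.
2. For $t=1,\dots,n$, set $y_t=\operatorname{cen}_\gamma(K)$, draw a column $a$ from $\mu$, and screen it with $(y_t,\ell,\gamma)$. If it is accepted, replace $K$ by $K\cap\{a'y\le\ell\}$. Leave the loop if $K$ becomes empty.
3. If $K$ is empty, set $v=\ell$. Otherwise set $y^*=y_t$ for a uniformly random $t\in[n]$.
4. Replace $\Delta$ by $3\Delta/4$.

After the last phase, return $(y^*,v)$.

*Proof of Theorem 4.1:* If $\epsilon\le m^{-1/2}$, the SSP algorithm suffices by (3). Otherwise $s=\epsilon^{-2}$, and we use Algorithm 1.

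*The level.* If $K$ becomes empty, no policy holds all accepted columns to the level $\ell$, so $V(A)>\ell$. Hence $v\le V(A)$ at all times.

*Security.* Fix a phase and condition on the earlier ones. By Lemma 4.3 and property 1, at most $T_\gamma+1$ columns are accepted. Let $r(y)=\mu\{a:a'y>\ell+2\gamma\}$. By property 2, round $t$ accepts with conditional probability at least $r(y_t)/2$. The expected sum of $r(y_t)$ over the executed rounds is thus at most $2(T_\gamma+1)$. For the policy held at the end of this phase,
$$\mathbb E\big[r(y^*)\,\mathbf 1\{\text{the phase updates }y^*\}\big]\le\frac{2(T_\gamma+1)}n\le\frac\eta{n_2}.\tag{8}$$

A phase that updates $y^*$ ends with $v+\Delta=\ell+2\gamma$. Any other phase leaves both $y^*$ and $v+\Delta$ unchanged. Initially $v+\Delta=1$, which no payoff exceeds. At termination $\Delta\le\epsilon$, and the values of $\eta$ sum to at most $\delta$. Summing (8) over the phases gives
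$$\mathbb E\,\mu\{a:a'y^*>v+\epsilon\}\le\delta/n_2 .\tag{9}$$
The outcome can exceed $v+\epsilon$ only if one of the opponent's $n_2$ columns does. A union bound proves (1).

*Cost.* In one phase, accepted columns cost at most $m(T_\gamma+1)$ entries. By property 3, rejected columns cost at most $Cn/\gamma^2\le C(T_\gamma+1)\,sn_2/\delta$ entries in expectation. Finally,
$$T_\gamma+1\le Ck\,(\epsilon/\Delta)^2\big(1+\ln(\Delta/\epsilon)\big).$$
The ratios $\Delta/\epsilon>1$ form a geometric sequence, so these quantities sum to at most $Ck$. ■

## 5. Further Lower Bounds

One might hope that the security level is cheaper to compute than a policy that attains it. Call a number $v$ *valid* if $v\le V(A)+\epsilon$ and some fixed policy $y$ satisfies $\mathrm P(y'Az^*\le v+\epsilon)\ge1-\delta$ against every opponent.

**Theorem 5.1 (Security level alone)** *Suppose that Assumption 2.1 holds, that $\epsilon>0$, and that $m\ge C\big(\epsilon^{-1}\ln(n_2/\delta)\big)^{20}$ for a sufficiently large universal $C$. A procedure that returns a valid level with probability at least $3/4$ on every game must read, on some game, at least*
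$$c\,\frac{n_2\ln m}{\delta\epsilon^4}$$
*entries in expectation.* □

By (9) and Markov's inequality, Algorithm 1 run with $\delta/4$ is such a procedure. So Theorem 5.1 is tight if, in addition, $n_2\ge\delta\epsilon^2m$.

The next result concerns the term $km$ in Theorem 4.1, which dominates when the opponent samples very few columns.

**Theorem 5.2 (Dependence on the rows)** *There is a universal $\delta_0>0$ such that, under Assumption 2.1 and for $\delta\le\delta_0$,*
$$Q\ge c\,ms/\ln^2m .$$
*Consequently, for such $\delta$ and every $n_2$, the bound in Theorem 4.1 is at most $C\ln^3m$ times $Q$.* □

## 6. Conclusions and Future Directions

Under Assumption 2.1 and for $n_2\ge\delta\epsilon^2m$, we determined the number of entries needed for sampled security up to a constant factor. Incremental evaluation improves on the order of the SSP cost exactly when $m\epsilon^2$ is large.

Several questions remain. For $n_2<\delta\epsilon^2m$, our bounds differ by logarithmic factors. We do not know whether the level alone is cheaper than a policy when $m$ is close to $\epsilon^{-2}$. We have also made no attempt to optimize the constants or to bound the arithmetic needed for the centers in Lemma 4.3.

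## Appendix

The proofs for Section 5 use two standard facts and a common family of random games.

*Uniform convergence.* For a class of sets of VC dimension at most $m+1$, and $N\ge Cm/\eta^2$ independent samples, all empirical frequencies are within $\eta$ of their probabilities with probability at least $0.99$.

*Change of measure.* For laws $\mathrm P_0,\mathrm P_1$ and a function $0\le f\le1$,
$$\mathbb E_1f\le2\big(\mathbb E_0f+\mathrm{KL}(\mathrm P_0\|\mathrm P_1)\big).\tag{10}$$
Indeed, the variational formula for the divergence gives
$$\mathrm{KL}(\mathrm P_0\|\mathrm P_1)\ge-\mathbb E_0f-\ln\mathbb E_1e^{-f}\ge-\mathbb E_0f+(1-e^{-1})\,\mathbb E_1f.$$

*The games.* Let $\gamma=5\epsilon\le1/2$. The divergence between random signs with means $0$ and $-\gamma$ is at most $2\gamma^2$, in either order. Given $N$, put
$$G=\lceil8\gamma^{-2}\ln(200N)\rceil,\qquad\beta=2G/m.$$
In both proofs, the conditions on $m$ ensure that $\beta\le1/2$.

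Each column is *active* with probability $p$ and each row is *good* with probability $\beta$, all independently. Given these labels, the entries are independent signs. An entry has mean $0$ if its column is active and its row is not good, and mean $-\gamma$ otherwise. The distribution $\mu$ is uniform. Call this law $\mathcal H_1$, and let $\mathcal H_0$ be the same law with no good rows.

Under $\mathcal H_1$, Chernoff's bound shows that the number of good rows lies in $[G,4G]$ with probability at least $0.995$. In that case, Hoeffding's inequality shows that the average of a given column over the good rows exceeds $-\gamma/2$ with probability at most $1/(200N)$. So, with probability at least $0.99$,
$$V(A)\le-\gamma/2\quad\text{and there are at most }4G\text{ good rows}.\tag{11}$$

*Proof of Theorem 5.1:* Take $p=8\delta/n_2$ and $N=\lceil C_1m/p^2\rceil$, with $C_1$ a large constant.

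*A valid level separates the two laws.* Under $\mathcal H_0$, for each fixed $y$, a column is active and satisfies $a'y\ge0$ with probability at least $p/2$. By uniform convergence, with probability at least $0.99$, every $y$ has nonnegative payoff against at least a fraction $p/4$ of the columns. An opponent who best responds to a fixed $y$ within her sample then obtains a nonnegative outcome with probability at least $1-e^{-2\delta}>\delta$. Hence every valid level satisfies $v\ge-\epsilon$. Under (11), every valid level satisfies $v\le-3\epsilon/2$.

Let $q$ be the worst-case expected cost, and stop the procedure before it exceeds $100q$ reads. It then returns $v<-\epsilon$ with probability at most $0.27$ under $\mathcal H_0$ and at least $0.73$ under $\mathcal H_1$.

*Few active columns are examined.* Put $t=\lceil\gamma^{-2}\rceil$ and $D=\lfloor\ln m/(2\gamma^2)\rfloor$, so that $(1+\gamma^2)^D\le\sqrt m$. Call the first $t$ reads in an active column *early*, and its other reads *late*.

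Let $N_j$ count the reads in column $j$. Under $\mathcal H_0$, apply (10) to $f=\min\{N_j,t\}/t$, taking $\mathrm P_0$ and $\mathrm P_1$ to be the laws of the run given that column $j$ is inactive and active, respectively. By the chain rule,
$$\frac{\mathbb E[\text{number of early reads}]}t\le6p\gamma^2\sum_j\mathbb E[N_j\mid j\text{ inactive}]\le1200\,p\gamma^2q .$$

Suppose, for a contradiction, that $1200\,p\gamma^2q\le D/100$. Halt the run if it attempts more than $Dt$ early reads. Under $\mathcal H_0$ this happens with probability at most $0.01$. In the halted run, at most $D$ columns receive late reads.

*The halted run cannot separate the laws.* Let $\mathcal H_2$ agree with $\mathcal H_1$, except that early reads are answered by independent fair signs. Under $\mathcal H_0$ and $\mathcal H_2$, the halted run is the same randomized function of an $m\times D$ sign matrix $B$. The $r$th column of $B$ answers the late reads in the $r$th column that receives one.

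Under $\mathcal H_0$, the matrix $B$ is uniform. Under $\mathcal H_2$, its rows are independent and each is biased with probability $\beta$. The $\chi^2$ divergence of the second law from the first is
$$\Big(1+\beta^2\big((1+\gamma^2)^D-1\big)\Big)^m-1\le e^{4G^2/\sqrt m}-1.\tag{12}$$

The runs under $\mathcal H_1$ and $\mathcal H_2$ can be coupled to agree until an early read falls in a good row. Under $\mathcal H_2$, let $I$ be the set of rows that receive an early read, so $|I|\le Dt$. Whether row $i$ is good affects the run only through row $i$ of $B$, whose likelihood ratio has second moment $(1+\gamma^2)^D$. By the Cauchy–Schwarz inequality,
$$\mathrm P(i\in I\mid i\text{ good})\le m^{1/4}\,\mathrm P(i\in I\mid i\text{ not good})^{1/2}.$$
The conditional probabilities on the right sum to at most $2Dt$. The coupling therefore fails with probability at most
$$\beta\,m^{1/4}\sqrt{2mDt}=2G\sqrt{2Dt}\;m^{-1/4}.\tag{13}$$

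We have $G=O(\epsilon^{-2}\ln(m/p))$ and $Dt=O(\epsilon^{-4}\ln m)$. By the hypothesis on $m$, both (12) and (13) are $O(m^{-1/20}\ln^2m)$. If $C$ is large enough, the halted runs under $\mathcal H_0$ and $\mathcal H_1$ are thus within total variation distance $0.1$. Without the halting rule, they are within $0.11$.

This contradicts the gap between $0.27$ and $0.73$. Hence $q\ge cD/(p\gamma^2)$, which is the stated bound. ■

*Proof of Theorem 5.2:* Let $C_2$ be a large constant. If $m\le C_2s\ln^2m$, Theorem 3.1 gives $Q\ge cs^2$, which suffices. Otherwise $s=\epsilon^{-2}$, and we use $\mathcal H_1$ with $p=1$ and $N=\lceil C_1m\rceil$. Then $G=O(s\ln m)$.

*A secure policy uses many good rows.* Condition on the good rows, and let $w(y)$ be their total weight under $y$. For a random column $a$, the variable $X=a'y+\gamma w(y)$ is centered, with
$$\tfrac34\|y\|_2^2\le\mathbb EX^2\le\|y\|_2^2,\qquad\mathbb EX^4\le C\|y\|_2^4.$$
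Hölder's inequality gives $\mathbb E\max\{X,0\}=\frac12\mathbb E|X|\ge c\|y\|_2$. By the Paley–Zygmund inequality, $\mathrm P(X\ge c_0\|y\|_2)\ge2c_0$ for a universal $c_0>0$.

Take $C_1$ large. By uniform convergence, with probability at least $0.99$, every $y$ has payoff at least $c_0\|y\|_2-\gamma w(y)$ against at least a fraction $c_0$ of the columns.

Let $\delta_0=c_0/5$, and let the opponent play her first column. By (1), the probability that this uniform bound holds and $v+\epsilon<c_0\|y^*\|_2-\gamma w(y^*)$ is at most $1/5$. Combining this with (2) and (11), we find that, with probability at least $1/2$, (11) holds and
$$c_0\|y^*\|_2-\gamma w(y^*)\le v+\epsilon\le-\gamma/10 .$$
On this event, $w(y^*)\ge1/10$ and $\|y^*\|_2\le\gamma/c_0$.

Let $I=\{i:y^*_i\ge1/(80G)\}$, so that $|I|\le80G$. On the same event, the good rows in $I$ carry weight at least $1/20$. By the Cauchy–Schwarz inequality, there are at least $c_0^2/(400\gamma^2)$ of them.

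*Good rows are costly to find.* Let $q$ be the expected cost. Apply (10) to the indicator of $i\in I$, taking $\mathrm P_0$ and $\mathrm P_1$ to be the laws of the run given that row $i$ is not good and good, respectively. Summing over $i$ and using $\beta\le1/2$,
$$\frac{c_0^2}{800\gamma^2}\le\mathbb E[\text{number of good rows in }I]\le\frac{8G}m\big(80G+2\gamma^2q\big).$$
For $C_2$ large, the term $640G^2/m$ is at most half of the left side. Therefore $q\ge cm/(G\gamma^4)\ge c\,ms/\ln m$.

The last assertion of the theorem follows from this bound, Theorem 3.1 and the inequality $k\le s\ln(em)$. ■
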